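# SteinCore: Minimax-Optimal Federated Learning with Distributed Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A slow client in federated learning (FL) can meet a deadline by training on a *coreset*, a weighted subset of its data. This paper determines how much accuracy that must cost when clients select their coresets independently, for arbitrary convex Lipschitz losses. Suppose that $n\ge2$ clients each keep $b\gtrsim d$ of their $m$ samples, the model has dimension $d\gtrsim\log(nm)$, and the data have heterogeneity $\Gamma$. Up to logarithmic factors, the minimax excess risk is
$$\frac1{\sqrt{nm}}+\sqrt{\frac{\min\{1,\sqrt d\,(\Gamma+m^{-1/2})\}}{nb}}+\frac{\sqrt d}{nb}.$$
For similar clients, about $\sqrt{dm}$ samples each are therefore necessary and sufficient to match training on all the data. For $\Gamma\ge d^{-1/2}$, no selection rule improves on the uniform subsampling rate by more than logarithmic factors. We also determine the rate for unequal dataset sizes and budgets. Our algorithm, SteinCore, rests on a new distribution over sparse weights that is exactly unbiased, matches gradients exactly, and satisfies a Stein identity.

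## 1 Introduction

A synchronous round of FL lasts as long as its slowest client needs. FedCore [1] addresses this by shrinking the datasets of slow clients. Such a client runs one full epoch, records the per-sample gradients, and continues on a small weighted subset that approximates their sum. Since the data cannot be pooled, each client makes this selection by itself.

**Motivations.** The guarantee in [1] assumes that every coreset reproduces the full gradient within $\epsilon$ at *every* model. It then bounds the error by $O(\epsilon)$ plus an optimization term. For general losses, the selection step does not establish this assumption, because it sees each gradient at one model only. The $O(\epsilon)$ term also has no stated dependence on the coreset size or the number of clients. It cannot tell us whether a coreset is better than a uniformly random subset, which gives excess risk $O((nb)^{-1/2})$. Two questions remain.

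- **(Q1)** Can a client, acting alone after one epoch, select an unbiased coreset that stays accurate at the model later trained on it?
- **(Q2)** How many samples must each client keep so that the federation loses no accuracy?

**Methods and Results.** One epoch of SGD splits each loss into a tangent and a nonnegative residual. Matching the recorded gradients reproduces the tangents, and the regret bound of SGD makes the residuals small at good models. The difficulty is that the trained model depends on the coreset. We construct random weights with an integration-by-parts formula that computes the resulting bias exactly (**Q1**). We then show that no selection rule has a better rate (**Q2**). Our contributions are as follows.

1. We give a sampler of sparse, nonnegative, unbiased, gradient-matching weights with a Stein identity (Theorem 4.1).
2. We bound the excess risk of training on these coresets without assuming smoothness, strong convexity or coreset accuracy (Theorem 5.1). The bound is optimal when the federation holds at least $d^2$ samples. A variant that stores one extra vector per client removes this condition.
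3. We prove a matching lower bound for all selection and training rules, even if clients keep polynomially many arbitrary bits alongside their coresets (Theorem 6.1).

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4–6 present the algorithm, its analysis and its optimality. Section 7 concludes, and the appendices contain the proofs.

## 2 Related Works

**Coreset Methods.** Earlier guarantees are of three main kinds. 1) *Gradient matching* controls the training error through the gradient error of the subset [1–3], and local coresets can be rebuilt as the model moves [4]. 2) *Discrepancy methods* [5, 6] achieve square-root compression through uniform approximation, for special families such as logistic losses and kernels. 3) *Carathéodory selection* preserves the minimizer of one strictly convex dataset with $d+1$ weighted samples [7]. It needs that minimizer, which a single client does not know. In this paper we obtain square-root compression for all convex Lipschitz losses without uniform approximation. We know of no earlier improvement on uniform subsampling for independently selected coresets in this generality.

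**One-Shot Distributed Learning.** 1) *Averaging local models* attains the centralized rate for smooth, strongly convex problems when $n$ is not too large relative to $m$ [8]. 2) *Bit-limited protocols* have errors that decay with exponent of order $1/d$ in the number of bits [9]. 3) *Communicating examples* was studied for classification in [10]. Our model also counts examples, since they determine a client's training time.

**Techniques.** Unbiased balanced sampling goes back to the cube method [11], and [12] adds concentration for fixed test functions. Our sampler is a moment measure [13], and its Stein identity follows Fathi's construction [14]. We add a potential that makes it sparse and gives its Stein kernel a diagonal bound. Subtracting tangents is the control-variate idea of [15, 16]. The risk analysis is related to optimistic rates for smooth losses [17] and to regularized Gibbs sampling [18]. Lemma A.2 is the argument of Carmon, Livni and Yehudayoff [19]. The lower bound uses the cap-shaped losses of Feldman [20].

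## 3 Preliminaries

### 3.1 Federated Learning Setup

Client $i\in\{1,\dots,n\}$ holds $m_i$ samples $z_{ij}\sim P_i$, and all samples are independent. Let $N=\sum_i m_i$ and $p_i=m_i/N$. Models lie in the Euclidean unit ball $\mathcal W\subset\mathbb R^d$. Each loss $f(\cdot;z)$ is convex and 1-Lipschitz on $\mathbb R^d$, normalized so that $f(0;z)=0$. We fix a measurable subgradient $\nabla f$ and write
$$F_i(w)=\mathbb E_{z\sim P_i}f(w;z),\qquad \hat F_i(w)=\frac1{m_i}\sum_j f(w;z_{ij}),\qquad F=\sum_ip_iF_i,\qquad \hat F=\sum_ip_i\hat F_i .$$
Let $F^*$ and $F_i^*$ be the minima over $\mathcal W$. An instance has *heterogeneity at most $\Gamma$* if
$$F^*-\sum_ip_iF_i^*\le\Gamma .$$
This is the population version of the parameter in [1]. One can take $\Gamma=0$ exactly when the clients share a minimizer. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Distributed Coresets

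The deadline and the speed of client $i$ determine an integer budget $b_i\le m_i$. The *stragglers* are $\mathcal S=\{i:b_i<m_i\}$. We assume throughout that $\mathcal S\neq\emptyset$ and
$$b_i\ge\max\{2d,\ 8\log_2N\}\qquad\text{for all }i\in\mathcal S. \tag{1}$$

In a *coreset scheme with $q$ side bits*, client $i$ selects a set $S_i$ of at most $b_i$ indices and a string $Y_i\in\{0,1\}^q$. It may use its own data and shared randomness. The output $\hat w\in\mathcal W$ is any function of the randomness and the triples $(S_i,Y_i,(z_{ij})_{j\in S_i})$. The strings can hold weights, local models or synthetic data. Training may use any number of rounds.

Our rate is
$$\mathcal E=N^{-1/2}+\sqrt{V(\Gamma)}+R,\qquad R=\sqrt d\,\max_{i\in\mathcal S}\frac{p_i}{b_i},$$
where
$$V(\Gamma)=\max\Big\{\sum_{i\in\mathcal S}\frac{p_i^2}{b_i}\Big(\sqrt{\frac d{m_i}}+x_i\Big)\ :\ x_i\in[0,1],\ \sum_{i\in\mathcal S}p_ix_i\le\sqrt d\,\Gamma\Big\}. \tag{2}$$
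The maximum places the heterogeneity on the clients that compress the most. If $m_i=m$ and $b_i=b$ for all $i$, then $\mathcal E$ is, up to constants, the expression in the abstract.

## 4 SteinCore Algorithm

### 4.1 Algorithm Overview

The only tuning parameter is $\lambda>0$, and it is not used for selection.

> **Algorithm 1 (SteinCore).**
> 1. Each straggler $i$ runs one epoch of projected SGD from $w_{i1}=0$ with step size $m_i^{-1/2}$. It records $g_{ij}=\nabla f(w_{ij};z_{ij})$, where $w_{ij}$ is the iterate before sample $j$ is used.
> 2. It draws weights $v_i$ from the polytope $Q$ of Section 4.2, using $\tau=N^{-2}$ and $s_i=b_i/(4\log_2(1+N^2))$. Other clients use uniform weights.
> 3. If $v_i$ has more than $b_i$ nonzero entries, it is replaced by a random vertex of $Q$ with mean $v_i$. A vertex has at most $d+1$ nonzero entries.
> 4. The federation outputs $\hat w$ drawn from the density on $\mathcal W$ proportional to
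> $$\exp\Big(-\frac d\lambda\sum_ip_i\sum_jv_{ij}f(w;z_{ij})-\frac d2\|w\|^2\Big).$$

### 4.2 Unbiased Gradient Matching

Fix $g_1,\dots,g_m\in\mathbb R^d$ and $s,\tau>0$. Let $u=(1/m,\dots,1/m)$ and
$$T=\Big\{h\in\mathbb R^m:\sum_jh_j=0,\ \sum_jh_jg_j=0\Big\},\qquad Q=(u+T)\cap\mathbb R_+^m .$$
Thus $Q$ consists of the probability vectors that match the mean gradient. For $\theta\in T$, define
$$\Lambda(\theta)=\max_{v\in Q}\{\langle\theta,v-u\rangle-\psi(v)\},\qquad \psi(v)=\sum_j\big[(v_j+\tau)\log(1+v_j/\tau)-v_j\big],$$
and let $v(\theta)$ be the unique maximizer. The sampler draws $\theta\in T$ with density proportional to $e^{-s\Lambda(\theta)}$ and returns $v=v(\theta)$.

**Theorem 4.1.** *There is a random symmetric matrix $P$ with $0\preceq P\preceq\operatorname{diag}(v_j+\tau)$ such that, for every smooth $\varphi:\mathbb R^m\to\mathbb R^m$ with Jacobian $\varphi'$,*
$$\mathbb E\langle v-u,\varphi(v)\rangle=\frac1s\,\mathbb E\operatorname{tr}\big(\varphi'(v)P\big). \tag{3}$$
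*In particular, $\mathbb Ev=u$. Moreover, $\mathbb E\,2^{|\operatorname{supp}v|}\le2^{d+1}(1+1/\tau)^s$.*

By (1) and Markov's inequality, client $i$ needs step 3 with probability at most $2^{d-3b_i/4}\le N^{-2}$.

### 4.3 Why First-Epoch Gradients Suffice

Define the tangents, their average, and the residuals by
$$\ell_{ij}(w)=f(w_{ij};z_{ij})+\langle g_{ij},w-w_{ij}\rangle,\qquad \ell_i=\frac1{m_i}\sum_j\ell_{ij},\qquad D_{ij}=f(\cdot;z_{ij})-\ell_{ij}.$$
Each residual is convex and 2-Lipschitz, with values in $[0,4]$ on $\mathcal W$. For $v_i\in Q$,
$$\sum_jv_{ij}f(w;z_{ij})=\ell_i(w)+\sum_jv_{ij}D_{ij}(w)+\text{a constant independent of }w. \tag{4}$$
Only the residuals carry sampling error. At a good model, their average size is about $\Gamma+m^{-1/2}$. Under the distribution in step 4, a residual has variance at most about $d^{-1/2}$ times its mean. Identity (3) combines these two facts.

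### 4.4 Discussion of Design Choices

**A variant with a linear term.** If a client may store one vector, uniform selection suffices. In *SteinCore-L*, straggler $i$ keeps its last $b_i'=\min\{b_i,\lfloor m_i/2\rfloor\}$ samples. It runs step 1 on the other $m_i'=m_i-b_i'$ samples, with step size $(m_i')^{-1/2}$, and obtains the average tangent $\ell_i$. For each kept sample, it draws one of the SGD iterates uniformly and independently, and forms the residual $D_{ij}$ at that iterate. Its objective in step 4 is
$$\ell_i+\frac1{b_i'}\sum_{j\text{ kept}}D_{ij},$$
which is the average kept loss plus an affine function.

**Precision and computation.** For $\lambda\ge N^{-1/2}$, rounding the weights or the stored vector to accuracy $N^{-4}$ changes the output law by $O(1/N)$ in total variation. Both algorithms are therefore coreset schemes with $q=O(N\log N)$. Steps 2 and 4 draw from log-concave densities, to which standard samplers apply [21]. Step 4 only requires clients to evaluate their coreset objectives, so the samples stay local.

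## 5 Risk Analysis

**Theorem 5.1.** *Suppose that the heterogeneity is at most $\Gamma$. For a sufficiently large absolute constant $C_0$, set*
$$K=C_0\log^{3/2}N,\qquad \lambda=N^{-1/2}+\sqrt{KV(\Gamma)}+2KR,$$
*so that $\lambda\le2K\mathcal E$. Then:*

*(a) SteinCore satisfies $\mathbb EF(\hat w)-F^*\le C(\lambda+d\log N/N)$.*

*(b) SteinCore-L satisfies $\mathbb EF(\hat w)-F^*\le C\lambda$.*

The extra term in (a) is the one incurred by empirical risk minimization on all $N$ samples [19, 20]. It is at most $\lambda\log N$ when $N\ge d^2$.

For equal clients, every term in the bound tends to zero as $n$ grows, even with $m$ and $b$ fixed. The selection errors of different clients cancel, so no error floor remains. The proof is in Appendix A.

## 6 Optimality

**Theorem 6.1.** *Let $L=\log(N(q+1))$. Suppose that $d\ge CL$ and $\max_ip_i\le1/2$. For every $\Gamma\ge0$, there is a loss such that every coreset scheme with $q$ side bits has, on some instance of heterogeneity at most $\Gamma$,*
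$$\mathbb EF(\hat w)-F^*\ge cL^{-3/2}\,\mathcal E .$$
*If $m_i=m$ and $b_i=b$ for all $i$, then instances with $P_1=\dots=P_n$ already give the lower bound*
$$cL^{-3/2}\Big(N^{-1/2}+\min\big\{m^{-1/2},\ (d/m)^{1/4}(nb)^{-1/2}\big\}\Big).$$

The hard instance contains a large table of hidden signs and a weak pointer to the sign that matters. A client with information about the table cannot read the pointer, so it cannot tell which samples to keep. The proof is in Appendix B.

For equal clients and $q\le\mathrm{poly}(N)$, the two theorems answer (Q2) as follows.

- **Sufficiency.** If $\Gamma\le m^{-1/2}$ and $b\ge\sqrt{dm}\log^{3/2}N$, then SteinCore-L attains the centralized rate $O(N^{-1/2})$. So does SteinCore when $N\ge d^2\log^2N$.
- **Necessity.** The centralized rate requires $b\gtrsim\sqrt{dm}/\log^3N$, even when $\Gamma=0$. For $n\gg\log^3N$, this holds even with identical distributions.
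- **Heterogeneous clients.** If $\Gamma\ge d^{-1/2}$, the uniform subsampling rate $(nb)^{-1/2}$ is optimal up to logarithmic factors.

## 7 Concluding Remarks

We have determined the statistical cost of independently selected coresets for convex Lipschitz learning, up to logarithmic factors. The gradients from a single local epoch suffice for an optimal selection.

The lower bound concerns coresets selected before communication. It does not cover methods that revisit the full data in later rounds, as FedCore can. We have not characterized budgets below (1), or optimized the running time and round count. We also do not know whether the $d/N$ term in Theorem 5.1(a) is needed.

## Appendix A: Risk Analysis Proof

### A.1 Notations and Standard Facts

For convex $G$, let $\pi_G$ have density proportional to $\exp(-dG(w)/\lambda-d\|w\|^2/2)$ on $\mathcal W$. Put $t=4\sqrt{\log N/d}$. By (1), we have $d\le N$. We use three standard facts.

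**(F1)** If $D$ is $a$-Lipschitz, then $\operatorname{Var}_{\pi_G}D\le a^2/d$ and $\pi_G(D\ge\mathbb E_{\pi_G}D+y)\le e^{-dy^2/(2a^2)}$ for $y\ge0$ [22].

**(F2)** If $w^*$ minimizes $\mathbb Ef(\cdot;z)$ on $\mathcal W$, there are measurable $h_z\in\partial f(w^*;z)$ with $\langle\mathbb Eh_z,w-w^*\rangle\ge0$ for all $w\in\mathcal W$ [23].

**(F3)** Projected SGD in step 1 satisfies $\sum_j\langle g_{ij},w_{ij}-w\rangle\le\sqrt{m_i}$ for all $w\in\mathcal W$, on every sample path.

Since $w_{ij}$ is independent of $z_{ij}$, (F3) implies that every random $\hat w\in\mathcal W$ satisfies
$$\mathbb E\,\ell_i(\hat w)\ge F_i^*-m_i^{-1/2}. \tag{5}$$

### A.2 Proofs of Main Results

We use two lemmas, proved in Section A.3.

**Lemma A.1.** *For convex $G$, we have $\mathbb E_{\pi_G}G\le\min_{\mathcal W}G+3\lambda/2$. If $D:\mathcal W\to[0,4]$ is 2-Lipschitz, then*
$$\operatorname{Var}_{\pi_G}D\le\min\{4/d,\ t\,\mathbb E_{\pi_G}D+16/N^2\}.$$

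**Lemma A.2.** *Every random $\hat w\in\mathcal W$ satisfies*
$$\mathbb EF(\hat w)-F^*\le2\big(\mathbb E\hat F(\hat w)-F^*\big)+C\big(N^{-1/2}+d\log N/N\big).$$

**Proof of Theorem 4.1.** The function $\psi$ is strongly convex on $Q$. Hence $v(\theta)$ is Lipschitz and $\nabla\Lambda(\theta)=v(\theta)-u$. The set $Q-u$ contains the ball of radius $1/m$ in $T$, so $\Lambda(\theta)\ge\|\theta\|/m-\max_Q\psi$. Thus the sampling density is integrable and decays exponentially. The maximizer $v\in Q$ is characterized by
$$\langle\theta-\nabla\psi(v),\tilde v-v\rangle\le0\qquad\text{for all }\tilde v\in Q. \tag{6}$$

*The derivative of $v$.* For $S\subseteq[m]$, let $T_S$ be the subspace of vectors in $T$ supported in $S$. Let $\Theta_S=\{\theta:\operatorname{supp}v(\theta)=S\}$. On $\Theta_S$, differences of values of $v$ lie in $T_S$. Also, (6) gives $\theta-\nabla\psi(v(\theta))\perp T_S$ there.

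Almost every $\theta$ is a differentiability point of $v$ and a density point of its own set $\Theta_S$. At such a point both relations can be differentiated. Write $H=\operatorname{diag}(v_j+\tau)=(\nabla^2\psi)^{-1}$. For $h\in T$, we obtain
$$v'(\theta)h\in T_S,\qquad h-H^{-1}v'(\theta)h\perp T_S .$$
These conditions have the unique solution $v'(\theta)h=Ph$, where
$$P=H^{1/2}\Pi H^{1/2}$$
and $\Pi$ is the orthogonal projection onto $H^{-1/2}T_S$. So $P$ is symmetric, has range $T_S\subseteq T$, and satisfies $0\preceq P\preceq H$.

*The Stein identity.* Let $\Pi_T$ be the orthogonal projection onto $T$. The field $\Phi(\theta)=\Pi_T\varphi(v(\theta))$ is bounded and Lipschitz, with divergence $\operatorname{tr}(\varphi'(v)P)$. Expanding $\int_T\operatorname{div}(\Phi e^{-s\Lambda})=0$ gives (3). Constant $\varphi$ gives $\mathbb Ev=u$.

*Sparsity.* Consider the Lipschitz map
$$\Psi(\theta)=\theta+\Pi_T\nabla\psi(v(\theta)).$$
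By (6), $v(\Psi(\theta)/2)=v(\theta)$. Thus $\Psi(\theta)$ determines $v(\theta)$ and then $\theta$, so $\Psi$ is injective. Since $P\Pi_T=P$, its Jacobian determinant on $T$ is
$$\det(I+\Pi_TH^{-1}P)=\det(I+H^{-1}P)=\det(I+\Pi)=2^{\dim T_S}.$$
The entries of $\nabla\psi(v)$ lie in $[0,\log(1+1/\tau)]$, and $Q$ consists of probability vectors. Hence $\Lambda(\Psi(\theta))\le\Lambda(\theta)+\log(1+1/\tau)$. The area formula gives
$$\int_Te^{-s\Lambda}\ \ge\ \int_T2^{\dim T_S}e^{-s\Lambda(\Psi(\theta))}\,d\theta\ \ge\ (1+1/\tau)^{-s}\int_T2^{\dim T_S}e^{-s\Lambda(\theta)}\,d\theta,$$
where $S=\operatorname{supp}v(\theta)$. Finally, $|S|\le\dim T_S+d+1$. ∎

**Proof of Theorem 5.1(a).** Omitting step 3 changes the output with probability at most $1/N$, and the risk by at most $2/N$. We therefore omit it.

Put $\tilde F_i=\ell_i+\sum_jv_{ij}D_{ij}$ for stragglers and $\tilde F_i=\hat F_i$ otherwise. Let $\tilde F=\sum_ip_i\tilde F_i$. By (4), $\hat w\sim\pi_{\tilde F}$. Define
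$$\Delta=\mathbb E\hat F(\hat w)-F^*,\qquad A_i=\mathbb E\sum_jv_{ij}D_{ij}(\hat w),\qquad B_i=\mathbb E\frac1{m_i}\sum_jD_{ij}(\hat w).$$
Unbiasedness gives $\mathbb E\tilde F(w^*)=F^*$ at a minimizer $w^*$ of $F$. By Lemma A.1,
$$\Delta\le\frac{3\lambda}2+\sum_{i\in\mathcal S}p_i(B_i-A_i). \tag{7}$$

*Step 1: the bias caused by training.* Fix $i\in\mathcal S$, and condition on all data and on the weights of the other clients. Apply (3) to $\varphi_j(v_i)=\mathbb E_{\pi_{\tilde F}}D_{ij}$, whose formula defines a smooth function on $\mathbb R^{m_i}$. Its Jacobian is $-(dp_i/\lambda)\Sigma$, where $\Sigma$ is the covariance matrix of $(D_{ij})_j$ under $\pi_{\tilde F}$. Thus
$$B_i-A_i=\frac{dp_i}{\lambda s_i}\,\mathbb E\operatorname{tr}(\Sigma P),\qquad 0\le\operatorname{tr}(\Sigma P)\le\sum_j(v_{ij}+\tau)\Sigma_{jj}.$$
In particular, $A_i\le B_i$. Lemma A.1, together with $m_i\tau\le1/N$ and $d\le N$, now gives
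$$B_i-A_i\le\frac{Cp_i\log N}{\lambda b_i}\min\Big\{1,\ dtB_i+\frac1N\Big\}. \tag{8}$$

*Step 2: the size of the residuals.* Let $Z_i=\mathbb E\hat F_i(\hat w)-F_i^*$ and $X_i=\max\{Z_i,0\}$. By (5), $B_i\le X_i+m_i^{-1/2}$. Also, $\sum_ip_iZ_i\le\Gamma+\Delta$.

To control negative $Z_i$, apply (F2) at a minimizer $w_i^*$ of $F_i$. Let $\epsilon_i$ be the empirical mean of the resulting subgradients minus their expectation. Convexity gives
$$\hat F_i(\hat w)\ge\hat F_i(w_i^*)+\langle\epsilon_i,\hat w-w_i^*\rangle,$$
so $Z_i\ge\mathbb E\langle\epsilon_i,\hat w\rangle$. The set $I=\{i:Z_i<0\}$ is deterministic. Therefore
$$\sum_{i\in I}p_iZ_i\ge-\mathbb E\Big\|\sum_{i\in I}p_i\epsilon_i\Big\|\ge-N^{-1/2}.$$
With $\Delta^+=\max\{\Delta,0\}$, we have shown
$$B_i\le X_i+Cm_i^{-1/2},\qquad \sum_{i\in\mathcal S}p_iX_i\le\Gamma+\Delta^++CN^{-1/2}. \tag{9}$$

*Step 3: closing the inequality.* For $C_0$ large enough, (7)–(9) imply
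$$\Delta\le C\lambda+\frac K\lambda\sum_{i\in\mathcal S}\frac{p_i^2}{b_i}\Big(\sqrt{\frac d{m_i}}+\min\{1,\sqrt dX_i\}\Big)\le C\lambda+\frac K\lambda V\big(\Gamma+\Delta^++CN^{-1/2}\big).$$
Decreasing the $x_i$ in (2) until they are feasible shows that $V(\Gamma+y)\le V(\Gamma)+Ry$ for $y\ge0$. By the choice of $\lambda$, we have $KV(\Gamma)\le\lambda^2$, $KR\le\lambda/2$ and $N^{-1/2}\le\lambda$. Hence $\Delta\le C\lambda+\Delta^+/2$, so $\Delta\le C\lambda$. Lemma A.2 completes the proof. ∎

**Proof of Theorem 5.1(b).** Now let $\Delta=\mathbb EF(\hat w)-F^*$. We establish (7)–(9) again, with $C\lambda$ in place of $3\lambda/2$. Note that $b_i'\ge b_i/2$ and $m_i'\ge m_i/2$.

Given the SGD phases, the residuals of straggler $i$ are i.i.d. with mean $F_i-\ell_i^\circ$. Here $\ell_i^\circ$ is the average, over the iterates, of the expected tangent at each iterate. The affine function $\ell_i^\circ-\ell_i$ has mean zero. Its slope is an average of $m_i'$ martingale differences with second moments at most 1, and these are independent across clients. Put $e_i=\mathbb E(\ell_i^\circ-\ell_i)(\hat w)$. Summing the positive and negative $e_i$ separately, as in Step 2, gives
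$$\sum_ip_i|e_i|\le2\sqrt{2/N}.$$
For non-stragglers, set $\ell_i=\ell_i^\circ=0$, $D_{ij}=f(\cdot;z_{ij})$ and $b_i'=m_i$.

Let $A_i$ be the expected average of the kept $D_{ij}(\hat w)$, and let $B_i=\mathbb E(F_i-\ell_i^\circ)(\hat w)$. The training objective is unbiased at $w^*$, so Lemma A.1 gives
$$\Delta\le C\lambda+\sum_{i=1}^np_i(B_i-A_i).$$
By (5), applied with $m_i'$ samples, (9) holds with $X_i=\mathbb EF_i(\hat w)-F_i^*+|e_i|$.

Fix one kept residual $D$ of client $i$. Let $D'$ be an independent copy, conditionally on the SGD phases. For $a\in[0,1]$, let $\pi_a$ be the output law with $D$ replaced by $(1-a)D+aD'$. Put $h(a)=\mathbb E\,\mathbb E_{\pi_a}D'$. By symmetry,
$$h(0)=B_i,\qquad h(1)=A_i,\qquad \mathbb E\,\mathbb E_{\pi_a}D=h(1-a).$$
With $\eta=dp_i/(\lambda b_i')$, differentiation and (F1) give
$$|h'(a)|=\eta\,|\mathbb E\operatorname{Cov}_{\pi_a}(D',D'-D)|\le2\eta\,\mathbb E[\operatorname{Var}_{\pi_a}D+\operatorname{Var}_{\pi_a}D']\le16\eta/d.$$
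The non-stragglers therefore contribute at most $16/(\lambda N)\le16\lambda$ in total, which gives (7).

For a straggler, Lemma A.1 also gives $|h'|\le4\eta t\max h+64\eta/N^2$. For large $C_0$, we have $\eta t\le8R\sqrt{\log N}/\lambda\le1/8$. It follows that $\max h\le2B_i+128\eta/N^2$, and hence
$$B_i-A_i\le\eta\min\{16/d,\ 8tB_i+128/N^2\}.$$
This implies (8), and Step 3 gives $\Delta\le C\lambda$. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma A.1.** Let $U=dG/\lambda+d\|w\|^2/2$. Translate the domain and subtract a constant so that $U$ has minimum $U(0)=0$. By convexity,
$$a^d\int_{\mathcal W}e^{-aU}=\int_{a\mathcal W}e^{-aU(w/a)}\,dw$$
is nondecreasing in $a$. Its logarithmic derivative at $a=1$ shows that $\mathbb E_{\pi_G}U\le\min U+d$. The quadratic term lies in $[0,d/2]$, so the first claim follows.

For the second claim, let $\mu=\mathbb E_{\pi_G}D$. By (F1), the variance is at most $4/d$, and
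$$\operatorname{Var}_{\pi_G}D=\mathbb E_{\pi_G}[D(D-\mu)]\le t\mu+16\,\pi_G(D>\mu+t)\le t\mu+16/N^2.\qquad∎$$

**Proof of Lemma A.2.** Apply (F2) to the mixture $\sum_ip_iP_i$. Let $\bar h$ and $\hat h$ be the population and empirical means of $h_z$. Let $G$ and $\hat G$ be the corresponding means of
$$f(w;z)-f(w^*;z)-\langle h_z,w-w^*\rangle\in[0,4].$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, independence gives $\mathbb E\exp\big(\frac N8(G(w)-2\hat G(w))\big)\le1$ for each fixed $w$. The function $G-2\hat G$ is 6-Lipschitz, and $\mathcal W$ has a $1/N$-net of size at most $(3N)^d$. Therefore
$$\mathbb E\sup_{\mathcal W}(G-2\hat G)\le\frac{8d\log(3N)+6}N.$$
Using $\langle\bar h,w-w^*\rangle\ge0$, we also have
$$F(w)-F^*\le2\big(\hat F(w)-\hat F(w^*)\big)+2\langle\bar h-\hat h,w-w^*\rangle+(G-2\hat G)(w).$$
Set $w=\hat w$, take expectations, and use $\mathbb E\|\bar h-\hat h\|\le N^{-1/2}$. ∎

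## Appendix B: Lower Bound Proof

### B.1 The Hard Instances

Let $r=\lceil C_1L\rceil$ for a large absolute constant $C_1$, and let $k=\lfloor d/(r+1)\rfloor$. By assumption, $k\ge1$ and $k\asymp d/r$.

Take a maximal set $a_1,\dots,a_M\in\{\pm r^{-1/2}\}^r$ with pairwise inner products at most $1/2$. Hoeffding's inequality gives $M\ge e^{r/8}$.

Multiply the first $k(r+1)$ coordinates of $w$ by $\sqrt{2k}$. Write the result as $x=((y_l,t_l))_{l\le k}$, with $y_l\in\mathbb R^r$ and $t_l\in\mathbb R$. Let
$$\mathcal K=\{x:\|y_l\|\le1\text{ and }|t_l|\le1\text{ for all }l\}.$$
Every point of $\mathcal K$ corresponds to a point of $\mathcal W$.

A sample $z$ consists of *pointers* $\xi_1,\dots,\xi_k\in\{\pm r^{-1/2}\}^r$, a *label* $l\in[k]$, and a *row* $\zeta\in\{0,\pm1\}^M$. Its loss is
$$f(w;z)=\frac1{6\sqrt{2k}}\Big[-\frac1{\sqrt k}\sum_{l'}\langle\xi_{l'},y_{l'}\rangle+\chi_\zeta(y_l,t_l)+3\operatorname{dist}(x,\mathcal K)\Big],$$
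where
$$\chi_\zeta(y,t)=\max\Big\{0,\ \max_{j:\zeta_j\ne0}\Big(\langle a_j,y\rangle-\frac34+\frac{\zeta_jt}4\Big)\Big\}.$$
The first two terms in the bracket are together 3-Lipschitz in $x$. Hence $f$ is convex and 1-Lipschitz in $w$, and projecting $x$ onto $\mathcal K$ increases no loss. We may restrict all outputs and minimizers to $\mathcal K$.

Draw hidden indices $J_l\in[M]$ and tables $\sigma_l\in\{\pm1\}^M$ uniformly and independently. Client $i$ has parameters $\alpha_i,\rho_i,\gamma_i\in[0,1]$. Given the hidden variables, all coordinates of each of its samples are independent. The label is uniform, and
$$\mathbb E\xi_{l}=\frac{\alpha_i}{\sqrt k}a_{J_l}\quad(l\le k).$$
The row is the one exception to this independence: it depends on the label. Given label $l$, its entries are independent, with
$$\Pr(\zeta_j=\pm1)=\rho_i\,\frac{1\pm\gamma_i\sigma_{lj}}2 .$$

### B.2 Proof of the Main Result

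Put $\kappa=k/(20r)$ and $\bar\alpha_i=\sqrt{k/(m_ir^3)}$. The following lemma is proved in Section B.3.

**Lemma B.1.** *Suppose that*

*(i) $\sum_ip_i\alpha_i\ge\sum_ip_i\rho_i$;*

*(ii) $\alpha_i\le\bar\alpha_i$ whenever $\rho_i>0$;*

*(iii) $\sum_ib_i\rho_i\gamma_i^2\le\kappa$.*

*Then every scheme has excess risk at least $\sum_ip_i\rho_i\gamma_i/(48\sqrt{2k})$ on average over the hidden variables. Each instance has heterogeneity at most $k^{-1/2}\sum_{i:\alpha_i<\rho_i}p_i\rho_i(1-\gamma_i)$.*

**Proof of Theorem 6.1.** It suffices to obtain each term of $\mathcal E$ separately. The term $N^{-1/2}$ is the classical two-point bound for the loss $zw_1$, with $z\in\{\pm1\}$ of mean $\pm cN^{-1/2}$. It holds with identical distributions and access to all data.

*The term $R$.* Let the straggler $i_0$ maximize $p_i/b_i$. Give it $(\alpha,\rho,\gamma)=(0,\kappa/b_{i_0},1)$, and give every other client $(1,0,0)$. Conditions (i)–(iii) hold because $p_{i_0}\le1/2$. The heterogeneity is zero, and the excess risk is at least
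$$\frac{\kappa p_{i_0}}{48\sqrt{2k}\,b_{i_0}}\ge cr^{-3/2}R. \tag{10}$$

*Choosing $\gamma$.* Suppose that $(\alpha,\rho)$ satisfies (i) and (ii), with $\rho\neq0$ supported on $\mathcal S$. Put
$$V_\rho=\sum_i\frac{p_i^2\rho_i}{b_i},\qquad \gamma_i=\frac{p_i}{b_i}\sqrt{\frac\kappa{V_\rho}}\quad(i\in\mathcal S).$$
If all $\gamma_i\le1$, then (iii) holds and $\sum_ip_i\rho_i\gamma_i=\sqrt{\kappa V_\rho}$. Otherwise $\sqrt{\kappa V_\rho}<\kappa p_{i_0}/b_{i_0}$, and we use the instance for (10). In both cases the excess risk is at least $c\sqrt{V_\rho/r}$.

*The first part of $V(\Gamma)$.* Take $\alpha_i=\rho_i=\bar\alpha_i$ on $\mathcal S$, and zero elsewhere. The heterogeneity is zero, and
$$V_\rho\ge cr^{-2}\sum_{i\in\mathcal S}\frac{p_i^2}{b_i}\sqrt{\frac d{m_i}}.$$

*The second part of $V(\Gamma)$.* Let $(x_i)$ attain the maximum in (2). Since $\max_ip_i\le1/2$, the clients can be split into three groups, each of total weight at most $1/2$. One group $I$ carries at least a third of $\sum_{i\in\mathcal S}p_i^2x_i/b_i$.

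Set $\rho_i=x_i\sqrt{k/d}$ on $I\cap\mathcal S$, and zero elsewhere. Set $\alpha_i=0$ on $I$ and $\alpha_i=1$ outside $I$. Then (i) and (ii) hold, the heterogeneity is at most $\sum_ip_ix_i/\sqrt d\le\Gamma$, and
$$V_\rho\ge cr^{-1/2}\sum_{i\in\mathcal S}\frac{p_i^2x_i}{b_i}.$$
The last two constructions give the lower bound $cr^{-3/2}\sqrt{V(\Gamma)}$. This proves the first claim.

For the second claim, use $\alpha_i=\rho_i=\bar\alpha_i$ and $\gamma_i=\min\{1,\sqrt{\kappa/(nb\bar\alpha_i)}\}$ in Lemma B.1. All clients then have the same distribution. ∎

### B.3 Proof of Lemma B.1

*Step 1: reduction to guessing signs.* On $\mathcal K$,
$$F_i=\frac1{6k\sqrt{2k}}\sum_lH_{il}(y_l,t_l),\qquad H_{il}(y,t)=-\alpha_i\langle a_{J_l},y\rangle+\mathbb E[\chi_\zeta(y,t)\mid\text{label }l].$$
Write $\sigma_l^*=\sigma_{lJ_l}$. Keeping only the term $j=J_l$ in $\chi_\zeta$ gives
$$\mathbb E[\chi_\zeta(y,t)\mid\text{label }l]\ge\rho_i\Big(\langle a_{J_l},y\rangle-\frac34+\frac{\gamma_i\sigma_l^*t}4\Big).$$
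Equality holds at $y=a_{J_l}$, where that term is nonnegative and all other terms are nonpositive. Therefore
$$H_{il}(y,t)-H_{il}(a_{J_l},-\sigma_l^*)\ge(\alpha_i-\rho_i)\big(1-\langle a_{J_l},y\rangle\big)+\frac{\rho_i\gamma_i}4(1+\sigma_l^*t).$$
By (i), the point with blocks $(a_{J_l},-\sigma_l^*)$ minimizes $F$. It also minimizes $F_i$ whenever $\alpha_i\ge\rho_i$. For the other clients, $H_{il}\ge-\alpha_i$ and $H_{il}(a_{J_l},-\sigma_l^*)=-\alpha_i+\rho_i(1-\gamma_i)/4$. This proves the heterogeneity bound. It also gives
$$F(w)-F^*\ge\frac{\sum_ip_i\rho_i\gamma_i}{24\sqrt{2k}}\cdot\frac1k\sum_l(1+\sigma_l^*t_l).$$

It remains to prove that the output satisfies $\frac1k\sum_l|\mathbb E\sigma_l^*t_l|\le1/2$. We may fix the scheme's randomness. Fix a block $l$, and let $b_{il}$ be the expected number of samples with label $l$ that client $i$ keeps. Then $\sum_lb_{il}\le b_i$. Call a client *informative* if $\rho_i>0$.

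*Step 2: an informative client cannot read the pointer.* Let $\mathcal L_i$ be the likelihood ratio of its $m_i$ block-$l$ pointers, given $J_l$, relative to the uniform law $\mathbb P_0$. Under $\mathbb P_0$, this is a product of $m_ir$ independent factors $1\pm\delta$, where $\delta=\alpha_i/\sqrt k\le1/2$. For $r\ge4$, the $r$-th and $(-r)$-th moments of each factor are at most $e^{r^2\delta^2}$. By (ii), $\mathbb E_0\mathcal L_i^{\pm r}\le e$. Thus
$$\mathbb P(\mathcal L_i>2\mid J_l)\le e\,2^{1-r},\qquad \mathbb P_0(\mathcal L_i<1/2)\le e\,2^{-r}. \tag{11}$$

*Step 3: a transcript independent of $J_l$.* Generate all data except the block-$l$ pointers. For each informative client, draw $r$ independent candidate lists of these pointers from $\mathbb P_0$. Run the client's selection rule once with each list. Let $\mathcal R_i$ be the set of its samples with label $l$ that are kept in at least one run. By the second bound in (11),
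$$\mathbb E|\mathcal R_i|\le r\big(2b_{il}+e\,m_i2^{-r}\big). \tag{12}$$

Let $\Omega$ contain the candidate lists, all labels, the hidden variables and pointers of the other blocks, and all rows with other labels. Let $\mathcal M$ consist of $\Omega$, the pairs $(S_i,Y_i)$ from all runs, and the rows indexed by $\bigcup_i\mathcal R_i$. Then $\Omega$ is independent of $\sigma_l$, and $(\mathcal M,\sigma_l)$ is independent of $J_l$.

Given $\mathcal M$ and $J_l$, we can simulate the scheme. For each informative client, accept each candidate with probability $\min\{1,\mathcal L_i/2\}$, and use the first accepted run. By (11), the acceptance probability is at least $1/3$. The accepted list has density at least $\min\{\mathcal L_i,2\}$ relative to $\mathbb P_0$, so its law is within $e2^{1-r}$ of the true law in total variation. The other clients have zero rows, and their missing pointers can be drawn directly from $J_l$.

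The total variation error of this simulation, jointly with the hidden variables, is at most
$$n\big(e2^{1-r}+(2/3)^r\big)\le0.01.$$
Pinsker's inequality and independence of the entries of $\sigma_l$ now give
$$|\mathbb E\sigma_l^*t_l|\le0.02+\frac1M\sum_j\mathbb E\big|\mathbb E[\sigma_{lj}\mid\mathcal M]\big|\le0.02+\sqrt{\frac{2I(\sigma_l;\mathcal M)}M}, \tag{13}$$
where $I$ denotes mutual information.

*Step 4: the information in the transcript.* Condition on $\Omega$. The pairs $(S_i,Y_i)$ from all runs take at most $2^{rN(q+1)}$ joint values. Define a reference law that chooses these pairs uniformly and then draws the revealed rows independently with $\gamma_i=0$.

Given $\sigma_l$, the probability of any particular transcript is at most the probability that the rows at its specified indices take their specified values. Mutual information is at most the expected divergence from any reference law. Consequently,
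$$I(\sigma_l;\mathcal M)\le rN(q+1)+\mathbb E\sum_i\sum_{\nu\in\mathcal R_i}\sum_j\log(1+\gamma_i\sigma_{lj}\zeta_{\nu j})\le rN(q+1)+\sum_i\gamma_i\,\mathbb E\sum_{\nu\in\mathcal R_i}\langle\sigma_l,\zeta_\nu\rangle .$$
For a row of client $i$ with label $l$, the variable $\langle\sigma_l,\zeta_\nu\rangle$ has mean $M\rho_i\gamma_i$ and variance at most $M$. Bounding the selected deviations by the sum of all absolute deviations gives
$$\mathbb E\sum_{\nu\in\mathcal R_i}\langle\sigma_l,\zeta_\nu\rangle\le M\rho_i\gamma_i\,\mathbb E|\mathcal R_i|+m_i\sqrt M.$$
Together with (12), this yields
$$\frac{I(\sigma_l;\mathcal M)}M\le2r\sum_ib_{il}\rho_i\gamma_i^2+\frac{rN(q+1)}M+\frac N{\sqrt M}+e\,rN2^{-r}.$$
For large $C_1$, the last three terms sum to at most $0.001$. By (iii), the first term averages to at most $0.1$ over $l$. Jensen's inequality and (13) give
$$\frac1k\sum_l|\mathbb E\sigma_l^*t_l|\le0.02+\sqrt{0.202}<\frac12 .\qquad∎$$
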